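\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{prop}[theorem]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\rho}{\varrho}
\renewcommand{\phi}{\varphi}

\begin{document}
\title[Geometric sums in smooth Banach spaces]{On covariance-free Berry-Esseen bounds for geometric sums in smooth Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare a normalized geometric sum, with parameter $p$, of i.i.d.\ centered random vectors in a Banach space with its Laplace limit. The norm is assumed to have a Lipschitz second derivative on the unit sphere, as in Hilbert space and in $L^s$, $3\leq s<\infty$. The error is measured on balls whose radius is bounded from below and is at least twice the norm of the center. It is $O(\sqrt p)$ for bounded summands and $O(p^{(q-2)/(2q-2)})$ under a bound on the moment of order $q>2$, with constants that depend neither on the dimension nor on the covariance operator. For this class of balls all these exponents are optimal in the worst case, already in Hilbert space. In particular, third moments give the rate $p^{1/4}$. For a fixed or Poisson number of summands, no normal approximation bound of this kind tends to zero. The upper bounds extend to smooth star-shaped sets and to mixed Poisson indices with a smooth, rapidly decaying mixing density.
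\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Let $X,X_1,X_2,\dotsc$ be i.i.d.\ and centered, and let $N_p$ be independent of them with $P(N_p=n)=p(1-p)^{n-1}$, $n\geq1$. As $p\downarrow0$, the natural approximation to the \textit{geometric sum}
\begin{equation}\label{geosum}
W=\sqrt p\sum_{j=1}^{N_p}X_j
\end{equation}
is the Laplace variable $Y=\sqrt U\,G$, where $G$ is centered Gaussian with the covariance of $X$ and $U$ is an independent standard exponential variable. See \cite{GneKo} for the general theory and \cite{Toda} for vectors in $\R^d$. For real summands with a finite third moment, Pike and Ren \cite{PiRen} obtained rates by Stein's method, and D\"obler \cite{Doe} proved a bound of order $\sqrt p$ in the Kolmogorov distance by conditioning on the index and applying the classical Berry-Esseen theorem. Later bounds on the real line can be found in \cite{KoDo,Gaunt,DGS}.

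By conditioning, a random sum inherits the bounds for a fixed number $n$ of summands together with their hypotheses. In infinite dimensions these hypotheses are restrictive. For a three times differentiable norm such that $\norm G$ has a bounded density, Paulauskas \cite{Pau} proved the rate $n^{-1/6}$ on balls, and Bentkus showed that this cannot be improved in general (see \cite{BGPR}). G\"otze \cite{Goe} reached $n^{-1/2}$ under a non-degeneracy condition on the variance of the gradient of the functional at $G$. In Hilbert space the classical bounds of order $n^{-1/2}$ involve the six largest eigenvalues of the covariance operator, see \cite{BGPR,Sen} and, for recent work on the role of the spectrum, \cite{NSSU}. For fixed $n$ some condition on $G$ is unavoidable, even for bounded summands (Proposition \ref{poprop}). For geometric sums one can dispense with such conditions, because $\log U$ has a bounded density. However, Lindeberg's method with smoothing at scale $h$ then gives an error of order $h+h^{-3}\sqrt p$, that is, $p^{1/6}$. We know of no better covariance-free bound in the literature.

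In this paper we determine the exact rate. Suppose that the norm has a Lipschitz second derivative on the unit sphere and that $(E\norm X^q)^{1/q}\leq1$ for some $q\in(2,\infty]$. We prove that
\begin{equation}\label{mainintro}
\sup_{r\geq r_0,\ \norm a\leq r/2}\bigl|P(\norm{W-a}\leq r)-P(\norm{Y-a}\leq r)\bigr|\leq C\,p^{\gamma_q}\,,\qquad \gamma_q:=\frac{q-2}{2(q-1)}\,,
\end{equation}
where $\gamma_\infty:=1/2$ and $C$ depends only on $r_0>0$ and on the smoothness of the norm. Thus, bounded summands attain the one-dimensional rate $\sqrt p$, however degenerate their covariance may be. We also prove that no exponent in \eqref{mainintro} can be improved in Hilbert space, and that for $q<\infty$ the lower bound on $r$ cannot be dropped. Under the third moment assumption of \cite{Doe} the correct rate in \eqref{mainintro} is therefore $p^{1/4}$.

The proof uses the randomness of the index twice. First, dilating the sum has nearly the same effect as changing the number of its terms. An integration by parts in the index thus replaces the indicator of a ball by a Lipschitz function. Second, the remaining error is nearly a derivative with respect to the index, and is removed by a small correction of the test function. In the direction normal to the sphere, the corrections act like the zero bias transformation of \cite{GolRei} and the centered equilibrium transformation of \cite{PiRen}, and the key point is that the corresponding convolution operators commute. Correcting test functions is a standard device in homogenization \cite{PSV}, and our concentration estimates follow the pattern familiar from Stein's method \cite{CGS}.

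Section \ref{setup} contains a general bound for mixed Poisson sums and its proof. Section \ref{apps} treats geometric and negative binomial indices, gives the lower bounds and shows what goes wrong for a Poisson index.

\section{Abstract approximation results}\label{setup}
Let $\B$ be a separable real Banach space. We write $D^kF$ for Fr\'echet derivatives and $D_z^kF(x):=D^kF(x)[z,\dotsc,z]$. For $M\geq2$ we call $f:\B\to[0,\infty)$ an \textit{$M$-gauge} if $f(tx)=tf(x)$ for $t\geq0$, if $f$ is $C^2$ on $\B\setminus\{0\}$, and if for $\norm x=1$
\[M^{-1}\leq f(x)\leq M\,,\quad \norm{Df(x)},\norm{D^2f(x)}\leq M\,,\quad \limsup_{y\to x}\frac{\norm{D^2f(y)-D^2f(x)}}{\norm{y-x}}\leq M\,.\]
Neither convexity nor symmetry is required. The norm of a Hilbert space is a gauge. So is that of $L^s$ for $3\leq s<\infty$, as one sees by differentiating $\int\abs x^s$ and using H\"older's inequality.

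Let $f$ be an $M$-gauge and let $X,X_1,X_2,\dotsc$ be i.i.d.\ in $\B$ with $E[X]=0$ and $\sigma^2:=E\norm X^2<\infty$. Since $D(f^2)$ is $4M^2$-Lipschitz, independent centered vectors $Z_j$ satisfy
\begin{equation}\label{type2}
E\Bigl\lVert\sum_jZ_j\Bigr\rVert^2\leq2M^4\sum_jE\norm{Z_j}^2\,.
\end{equation}
As is well known, this implies that there is a centered Gaussian vector $G$ with the covariance of $X$; the construction is recalled below. Let $U>0$ have a density $\omega\in C^2(0,\infty)$, let $\mu>0$ and, given $U$, let $N$ be Poisson with mean $\mu U$. We take $(U,N)$ independent of $G$ and of the summands, and put
\[W:=\mu^{-1/2}\sum_{j=1}^NX_j\,,\qquad Y:=\sqrt U\,G\,.\]

\begin{theorem}\label{main}
There is an absolute constant $K$ such that, under the above assumptions, for all $r,L>0$
\[\bigl|P(f(W)\leq r)-P(f(Y)\leq r)\bigr|\leq I(\omega)\Bigl(M+\frac\sigma r\Bigr)^K\biggl(\frac{L}{r\sqrt\mu}+\frac{E[\norm X^21_{\{\norm X>L\}}]}{r^2}\biggr)\,,\]
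where $I(\omega):=\int_0^\infty(1+t)^K\bigl(\omega(t)+t\abs{\omega'(t)}+t^2\abs{\omega''(t)}\bigr)dt$.
\end{theorem}

\begin{remark}\label{momrem}
Let $m_q$ be the $L^q$-norm of $\norm X$, where $2<q\leq\infty$, and suppose that $0<m_q<\infty$. For $L=m_q\mu^{1/(2q-2)}$ the last factor in Theorem \ref{main} is at most $(m_q/r+m_q^2/r^2)\,\mu^{-\gamma_q}$.
\end{remark}

We will deduce the theorem from the following comparison of two L\'evy processes.

\begin{prop}\label{core}
Let $\dim\B<\infty$ and let $f$ be an $M$-gauge which is $C^\infty$ off the origin. Let $\Pi$ be a finite measure with finite support and $\int z\,\Pi(dz)=0$. Denote by $(\xi_t)$ the compound Poisson process with L\'evy measure $\Pi$ and by $(B_t)$ an independent Brownian motion with the same covariance. For $\epsilon>0$ put
\[\La:=M+\int\norm z^2\,\Pi(dz)\,,\qquad\theta:=\int_{\norm z>\epsilon}\norm z^2\,\Pi(dz)\,.\]
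Then, with an absolute constant $C$, every $C^2$ function $\phi$ with compact support in $(0,1)$ satisfies
\[\Bigl|\int_0^1\phi(t)\bigl(P(f(\xi_t)\leq1)-P(f(B_t)\leq1)\bigr)dt\Bigr|\leq\La^C(\epsilon+\theta)\int_0^1\abs{\phi''(t)}\,dt\,.\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $\dim\B<\infty$, that $f$ is $C^\infty$ off the origin and that $X$ takes finitely many values. Let $\Pi$ be $\mu$ times the law of $X/(r\sqrt\mu)$ and $\epsilon:=L/(r\sqrt\mu)$. Then $W/r$ and $Y/r$ are distributed as $\xi_U$ and $B_U$, we have $\int\norm z^2d\Pi=\sigma^2/r^2$, and $\epsilon+\theta$ is the last factor in the theorem. Fix a smooth $\psi$ with support in $(1/4,1)$ and $\sum_{j\in\mathbb Z}\psi(2^{-j}t)=1$ for $t>0$. Apply Proposition \ref{core} to $2^j\Pi$ and $\phi_j(t):=2^j\omega(2^jt)\psi(t)$, and sum over $j$. Up to an absolute factor this bounds the error by
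\[\sum_{j\in\mathbb Z}\Bigl(M+\frac{2^j\sigma^2}{r^2}\Bigr)^C(\epsilon+2^j\theta)\int_{2^{j-2}}^{2^j}\bigl(\omega+t\abs{\omega'}+t^2\abs{\omega''}\bigr)dt\,.\]
The claim follows. Absolute factors are absorbed into $K$ because $M\geq2$.

In general, let $X^{(k)}$ be conditional expectations of $X$ with respect to increasing finite sub-$\sigma$-fields of $\sigma(X)$, such that $X^{(k)}\to X$ almost surely and in $L^2$. Let $G^{(k)}$ be the integral of the simple function $X^{(k)}$ against a Gaussian white noise with control measure $P$. By \eqref{type2} the $G^{(k)}$ converge in $L^2$, and the limit serves as $G$. On the finite-dimensional span of the values of $X^{(k)}$, replace $f(x)$ by the average of $f(Ax)$ with respect to a smooth probability density on linear maps $A$ close to the identity. This gives $2M$-gauges which are $C^\infty$ off the origin and converge to $f$ locally uniformly. Apply the first part with $2L$ in place of $L$, and note that $E\norm{X^{(k)}}^2\leq\sigma^2$ and
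\[\limsup_{k\to\infty} E\bigl[\norm{X^{(k)}}^21_{\{\norm{X^{(k)}}>2L\}}\bigr]\leq E\bigl[\norm X^21_{\{\norm X>L\}}\bigr]\,.\]
After enlarging $K$, we obtain the bound at all common continuity points $r$ of the two distribution functions, and then for all $r>0$ by right continuity.
\end{proof}

The rest of this section is devoted to Proposition \ref{core}, whose assumptions are in force from now on. The notation $a\lesssim b$ or $a=O(b)$ means that $\abs a\leq\La^Cb$ with an absolute constant $C$. A \textit{test function} is a smooth function on $\B$ with bounded first and second derivatives.

For a probability measure $\rho$ on $[0,1]$ define
\[A_\rho F(x):=\frac12\iint D_z^2F(x+uz)\,\rho(du)\,\Pi(dz)\,.\]
Let $\Pi_0$ be the restriction of $\Pi$ to $\{\norm z\leq\epsilon\}$, and let $A^0_\rho$ be defined like $A_\rho$ with $\Pi_0$ in place of $\Pi$. We only need $\rho$ in the convex hull $\calP$ of
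\[\rho_0:=\delta_0\,,\qquad\rho_1(du):=2(1-u)\,du\,,\qquad\rho_2(du):=du\,.\]
By Taylor's formula, $A_{\rho_0}$ and $A_{\rho_1}$ are the generators of $(B_t)$ and $(\xi_t)$. For $\la\in[0,1]$ put
\[\eta_t:=\xi_{\la t}+B_{(1-\la)t}\,,\qquad\alpha:=\la\rho_1+(1-\la)\rho_0\,,\qquad\beta:=\la\rho_2+(1-\la)\rho_0\,,\]
and for $y\in\B$ write $\av F_y:=\int_0^1E[F(\eta_t+y)]\,dt$. All estimates below are uniform in $\la$. The first lemma compares a dilation with a change of time.

\begin{lemma}\label{dil}
Let $F,\tilde F$ be test functions and $y\in\B$.
\begin{enumerate}[{\normalfont(a)}]
\item For $t>0$,
\[E[DF(\eta_t+y)\eta_t]=2t\frac{d}{dt}E[\tilde F(\eta_t+y)]+2t\,E\bigl[(A_\beta F-A_\alpha\tilde F)(\eta_t+y)\bigr]\,.\]
\item The function $F^y(x):=DF(x)(x-y)$ satisfies
\[\av{F^y}_y\leq4\norm{\tilde F}_\infty+2\av{\abs{A_\beta F-A_\alpha\tilde F}}_y\,.\]
\item For $\rho\in\calP$ and $d>0$,
\[\av{\abs{A_\rho F-A^0_\rho F}}_y\leq\theta\Bigl(\sup_{\norm{y'-y}\leq d}\av{\norm{D^2F}}_{y'}+\frac{2\norm{DF}_\infty}{d}\Bigr)\,.\]
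\end{enumerate}
\end{lemma}

\begin{proof}
By the Mecke formula for Poisson processes and since $\int z\,\Pi(dz)=0$,
\[E[DF(x+\xi_t)\xi_t]=t\int E\bigl[D_zF(x+\xi_t+z)-D_zF(x+\xi_t)\bigr]\Pi(dz)=2t\,E[A_{\rho_2}F(x+\xi_t)]\,.\]
Gaussian integration by parts gives $E[DF(x+B_t)B_t]=2t\,E[A_{\rho_0}F(x+B_t)]$. Hence the left hand side of (a) equals $2t\,E[A_\beta F(\eta_t+y)]$, and (a) holds because $A_\alpha$ generates $(\eta_t)$. Integrating over $[0,1]$, by parts in the first term, yields (b).

In (c) we may assume that $\rho$ is one of the $\rho_i$. The supremum accounts for all $z$ if $i=0$, and for $\norm z\leq d$ if $i=1,2$. In the remaining case, performing the integration in $u$ gives $\abs{\int D_z^2F(x+uz)\rho(du)}\leq4\norm{DF}_\infty\norm z\leq4\norm{DF}_\infty\norm z^2/d$.
\end{proof}

Next we introduce the variance of the small jumps in the direction normal to the level sets of $f$. For $x\neq0$ and parameters $0<h\leq c<1$, let
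\[\ell_x(z):=D_zf(x)\,,\qquad v(x):=\frac{10h}{c}+\int\ell_x(z)^2\,\Pi_0(dz)\,,\qquad V(x):=c\,v(x)\,.\]
These functions are homogeneous of degree zero in $x$. On $\{f\geq1/2\}$ the first three derivatives of $f$ are $O(1)$. By the Cauchy-Schwarz inequality there is, therefore, an absolute power $\La_0\geq\La$ of $\La$, independent of $c$ and $h$, such that on this set
\begin{equation}\label{vbounds}
v\leq\La_0\,,\qquad\abs{D_zv}\leq\La_0\norm z\min(1,\sqrt v)\,,\qquad\abs{D_z^2v}\leq\La_0\norm z^2\qquad(z\in\B)\,.
\end{equation}
We now fix
\[d_0:=\frac1{4M}\,,\qquad c:=\frac1{200\La_0^2}\,,\qquad h:=\La^{C_1}(\epsilon+\theta)\,,\]
where $C_1$ is a sufficiently large absolute constant. No implied constant will depend on $C_1$. If $h>c$, then Proposition \ref{core} is trivial, since $\int\abs\phi\leq\int\abs{\phi''}$. So we assume $h\leq c$, and then
\begin{equation}\label{Vrange}
10h\leq V\leq d_0/50\,.
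\end{equation}

Let $\norm z\leq\epsilon$. For large $C_1$ we have $\abs{\ell_x(z)}\leq M\epsilon\leq h$, and $f$ varies by at most $h$ on the segment $[x,x+z]$. If $f(x)\geq2/3$, then also $v$ varies by at most $h\leq v(x)/10$ on it. Moreover, $b=b_x(z):=\norm z+\abs{\ell_x(z)}/\sqrt{v(x)}$ then satisfies
\begin{equation}\label{bbounds}
\int b^2\,d\Pi_0\lesssim1\,,\qquad\abs{D_zf}+\abs{D_zv}\lesssim\min\bigl(\norm z,\sqrt{v(x)}\,b\bigr)\quad\text{on }[x,x+z]\,.
\end{equation}
Here we used that $D_zf=\ell_x(z)+O(\norm z^2)$ on the segment and that $\epsilon\leq h\leq\sqrt v$.

We can now define the corrected test functions. Let $\abs{r-1}\leq d_0$ and $\tau\in\{0,1\}$, with $r=1$ if $\tau=1$. Let $g:\R\to\R$ be smooth with
\begin{equation}\label{gcond}
g=0\text{ on }(-\infty,r-2h]\,,\quad g'=\tau\text{ on }[r+2h,\infty)\,,\quad\abs{g^{(j)}}\lesssim h^{1-j}\quad(1\leq j\leq4)\,.
\end{equation}
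For fixed $x\neq0$ consider the convolution operators on the real line
\[T_\rho^xg(s):=\iint\ell_x(z)^2\bigl(g(s+u\ell_x(z))-g(s)\bigr)\rho(du)\,\Pi_0(dz)\,.\]
Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$, and put
\[w_\rho(x,s):=\frac{T_\rho^xg(s)}{v(x)}\,,\qquad F_\rho(x):=g(f(x))+\chi\Bigl(\frac{f(x)-r}{V(x)}\Bigr)w_\rho(x,f(x))\,.\]
This function vanishes on $\{0<f\leq r-3h\}$, and we set $F_\rho(0):=0$. Note that $F_\rho=g\circ f$ outside $\{\norm x\leq2M\}$. Finally, let
\[\kappa_r:=\frac1h1_{\{\abs{f-r}\leq5h\}}\,,\qquad\kappa_*:=\frac1V1_{\{\abs{f-1}\leq3V\}}\,,\qquad H:=\kappa_r+\tau(1+\kappa_*)\,.\]
Without the correction, Taylor's formula would only bound the left hand side of (b) below by $O(\epsilon/h^2)$ near the level set $\{f=r\}$. The correction gains a factor $h$.

\begin{lemma}\label{corr}
For $\rho,\rho'\in\calP$ the following bounds hold on $\B$.
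\begin{enumerate}[{\normalfont(a)}]
\item $\abs{F_\rho-g\circ f}\lesssim\epsilon$, $\ \norm{D(F_\rho-g\circ f)}\lesssim\epsilon H$, $\ \norm{DF_\rho}\lesssim1$ and $\norm{D^2F_\rho}\lesssim H$.
\item $\abs{A^0_{\rho'}F_\rho-A^0_\rho F_{\rho'}}\lesssim\epsilon H$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that for $f(x)\geq1/2$, $s\in\R$ and $z\in\B$
\begin{equation}\label{wbounds}
\abs{D_z^i\partial_s^jw_\rho(x,s)}\lesssim\epsilon h^{-j}\bigl(\norm z/\sqrt v\bigr)^i\qquad(i\leq2,\ i+j\leq3)\,,
\end{equation}
where $D_z$ acts on $x$ only. For $\abs l\leq h$, \eqref{gcond} gives
\[\bigl|\partial_l^i\partial_s^j\bigl[l^2(g(s+ul)-g(s))\bigr]\bigr|\lesssim\abs l^{3-i}h^{-j}\,.\]
We use this with $l=\ell_x(z')$, $\norm{z'}\leq\epsilon$, for which $\abs{D_z^k\ell_x(z')}\lesssim\norm z^k\norm{z'}$, $k\leq2$. Integrating over $z'$, we find that $D_z^i\partial_s^jT^x_\rho g$ is of order $\epsilon h^{-j}v$, $\epsilon h^{-j}v\norm z$ and $\epsilon h^{-j}\norm z^2$ for $i=0,1,2$, respectively. Since $v\lesssim1$ and $\abs{D_z^i(1/v)}\lesssim v^{-1}(\norm z/\sqrt v)^i$ by \eqref{vbounds}, the product rule yields \eqref{wbounds}.

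If $f(x)<r-5h$, then $F_\rho$ vanishes on all segments $[x,x+z]$ with $\norm z\leq\epsilon$ and near $x$, so there is nothing to prove. Two cases remain.

\textit{Case 1: $\abs{f(x)-r}\leq5h$.} By \eqref{Vrange} the cutoff equals one near all these segments. There, $F_\rho=\Phi(\cdot,f(\cdot))$ with $\Phi(x,s):=g(s)+w_\rho(x,s)$, and
\begin{equation}\label{chain}
D_z^2F_\rho=\Phi_{ss}(D_zf)^2+\Phi_sD_z^2f+2(D_z\Phi_s)D_zf+D_z^2\Phi\,.
\end{equation}
Part (a) follows from \eqref{gcond}, \eqref{wbounds} and $\epsilon\leq h\leq v\lesssim1$.

For (b), let $\norm z\leq\epsilon$, write $s=f(x)$ and $l=\ell_x(z)$, and evaluate \eqref{chain} at $x'=x+uz$. By \eqref{bbounds} and \eqref{wbounds} the last two terms are $O(\epsilon b^2/h)$. The second term equals $g'(s)D_z^2f(x)+O(\epsilon\norm z^2/h)$. In the first term we make three replacements, using $\abs{\Phi_{ss}}\lesssim h^{-1}$, $\abs{\Phi_{sss}}\lesssim h^{-2}$ and $\abs l\lesssim\min(\epsilon,\sqrt v\,b)$.
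\begin{itemize}
\item Replacing $(D_zf(x'))^2$ by $l^2$ costs $O(\norm z^3/h)$.
\item Replacing the argument $f(x')$ by $s+ul$ costs $O(l^2\norm z^2/h^2)$.
\item Replacing the argument $x'$ by $x$ costs $O(l^2\epsilon h^{-2}\norm z/\sqrt v)$.
\end{itemize}
Each of these errors is $O(\epsilon b^2/h)$. Thus
\[D_z^2F_\rho(x+uz)=l^2\Phi_{ss}(x,s+ul)+g'(s)D_z^2f(x)+O(\epsilon b^2/h)\,.\]
We integrate against $\rho'(du)\Pi_0(dz)$. With $v=v(x)$, $v_0:=v-10h/c$ and $T_\rho=T^x_\rho$, the first term gives the value at $s$ of
\[(v_0+T_{\rho'})\Bigl(1+\frac{T_\rho}{v}\Bigr)g''=\Bigl(v_0+T_\rho+T_{\rho'}+\frac{T_{\rho'}T_\rho}{v}\Bigr)g''-\frac{10h}{c}\,\partial_s^2w_\rho\,.\]
The last summand is $O(\epsilon/h)$ by \eqref{wbounds}. The bracket is symmetric in $\rho$ and $\rho'$, because convolution operators commute. Hence $2A^0_{\rho'}F_\rho(x)$ equals a symmetric expression plus $O(\epsilon/h)$, which is (b).

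\textit{Case 2: $f(x)>r+5h$.} On all the segments $f>r+4h$. In this range $g$ is affine and $w_\rho(x,s)=w(x)$ does not depend on $s$. If $\tau=0$, then $w=0$ and $F_\rho$ is constant. If $\tau=1$, then $F_\rho$ equals $f+\tilde\chi w$ plus a constant, where $\tilde\chi:=\chi((f-1)/(cv))$. The bound on $D^3f$ gives $A^0_{\rho'}f-A^0_\rho f=O(\epsilon)$.

If $f(x)-1>3V(x)$, then $\tilde\chi$ vanishes near all the segments and we are done. Otherwise $\kappa_*(x)\geq1/v(x)$. As a function of $(f,v)$, the cutoff $\tilde\chi$ has partial derivatives of order $k$ of size $O(v^{-k})$. Together with \eqref{wbounds} this gives $\norm{D^k(\tilde\chi w)}\lesssim\epsilon v^{-k}$ for $k\leq2$, and (a) follows. For $\norm z\leq\epsilon$, \eqref{bbounds} gives the sharper bounds $\abs{D_z\tilde\chi}\lesssim b/\sqrt v$ and $\abs{D_z^2\tilde\chi}\lesssim b^2/v$ on $[x,x+z]$. Therefore $\abs{D_z^2(\tilde\chi w)}\lesssim\epsilon b^2/v$ there, and $A^0_{\rho'}(\tilde\chi w)=O(\epsilon\kappa_*)$. The same holds with $\rho$ and $\rho'$ interchanged, which proves (b).
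\end{proof}

To use Lemma \ref{corr} we must show that $H$ has bounded mean. We begin with layers of constant width.

\begin{lemma}\label{conc1}
For $\norm y\leq d_0/2$ and $h\leq s\leq d_0/4$ we have $\av{1_{\{\abs{f-1}\leq s\}}}_y\lesssim s$.
\end{lemma}

\begin{proof}
As in interior estimates for elliptic equations, we use a weighted supremum. Let
\[d(y,r):=d_0-\norm y-\abs{r-1}\,,\quad Q(y,r):=\frac1h\av{1_{\{\abs{f-r}\leq h\}}}_y\,,\quad Q^*:=\sup_{d(y,r)>0}d(y,r)Q(y,r)\,.\]
Then $Q^*\leq1/h<\infty$. It suffices to prove $Q^*\lesssim1$, since $[1-s,1+s]$ is covered by $O(s/h)$ intervals of length $2h$ with centers in it.

Fix $(y,r)$ with $d:=d(y,r)>0$. If $d\leq20h$, then $d\,Q(y,r)\leq20$. Suppose that $d>20h$. For $\norm{y'-y}\leq d/4$ and $\abs j\leq2$ we have $d(y',r+2jh)\geq d/2$, so that
\begin{equation}\label{kappaQ}
\av{\kappa_r}_{y'}\leq\sum_{j=-2}^2Q(y',r+2jh)\leq10\,Q^*/d\,.
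\end{equation}
Choose $g$ as in \eqref{gcond} with $\tau=0$, $0\leq g'\leq1$ and $g'=1$ on $[r-h,r+h]$. Then $H=\kappa_r$ and $\norm{F_\beta}_\infty\lesssim h$. Where $g'(f)\neq0$ we have $f\geq3/4$, while always $\abs{D_yf}\leq1/4$. So Euler's identity $Df(x)x=f(x)$ and Lemma \ref{corr} (a) give
\[DF_\alpha(x)(x-y)\geq\tfrac12g'(f(x))-O(\epsilon\kappa_r(x))\,.\]
Apply Lemma \ref{dil} (b) with $F=F_\alpha$ and $\tilde F=F_\beta$. Bound the small jumps by Lemma \ref{corr} (b), and the large ones by Lemma \ref{dil} (c) with $d/4$ in place of $d$. In view of \eqref{kappaQ} we obtain
\[h\,Q(y,r)\lesssim h+(\epsilon+\theta)\frac{Q^*}{d}+\frac\theta d\,.\]
Multiplying by $d/h$ and taking the supremum shows that $Q^*\lesssim1+\La^{-C_1}Q^*$. For $C_1$ large enough this implies $Q^*\lesssim1$.
\end{proof}

Summing this estimate over the dyadic values of $V$ would bound the mean of $\kappa_*$ only by a multiple of $\log(1/h)$. The next lemma removes the logarithm.

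\begin{lemma}\label{conc2}
For $\norm y\leq d_0/4$ we have $\av{\kappa_*}_y\lesssim1$.
\end{lemma}

\begin{proof}
Let $R:=V^{-2}1_{\{\abs{f-1}\leq5V\}}$. Splitting according to $2^jh\leq5V<2^{j+1}h$ and using \eqref{Vrange} and Lemma \ref{conc1}, we get
\begin{equation}\label{Rbound}
\av R_{y'}\lesssim\sum_{j\geq0}(2^jh)^{-1}\lesssim1/h\qquad(\norm{y'}\leq d_0/2)\,.
\end{equation}
Fix a smooth nondecreasing $\Psi$ which is zero on $(-\infty,-4]$, constant on $[4,\infty)$ and has $\Psi'=1$ on $[-3,3]$. Put
\[\Theta(s,v):=\Psi\Bigl(\frac{s-1}{cv}\Bigr)\,,\qquad F:=\Theta(f,v)\,,\qquad J:=\frac1V\Psi'\Bigl(\frac{f-1}{V}\Bigr)\geq\kappa_*\,.\]
The partial derivatives of $\Theta$ of order $k=1,2,3$ are $O(v^{-k})$ and vanish for $\abs{s-1}>4cv$. In particular $\norm{DF}\lesssim1/h$ and $\norm{D^2F}\lesssim R$. At the point $(f,v)$ we have $\Theta_s=J$ and $\abs{\Theta_v}\leq4cJ$. Since $Dv(x)x=0$, it follows from \eqref{vbounds} and \eqref{Vrange} that
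\begin{equation}\label{lowJ}
DF(x)(x-y)\geq J\,\bigl(f-\abs{D_yf}-4c\abs{D_yv}\bigr)\geq J/2\,.
\end{equation}

Let $\norm z\leq\epsilon$. If $\abs{f(x)-1}>5V(x)$, then $F$ is constant on $[x,x+z]$. Otherwise write $D_z^2F=S+\Theta_vD_z^2v$, where
\[S:=\Theta_{ss}(D_zf)^2+2\Theta_{sv}D_zf\,D_zv+\Theta_{vv}(D_zv)^2+\Theta_sD_z^2f\,.\]
By \eqref{vbounds} and \eqref{bbounds}, on the segment we have
\[\abs{D_zS}\lesssim v^{-3}\epsilon\,vb^2+v^{-2}\norm z^3\lesssim\epsilon b^2/v^2\qquad\text{and}\qquad\abs{D_z(\Theta_v(f,v))}\lesssim\epsilon/v^2\,.\]
We have no bound on the modulus of continuity of $D_z^2v$, so we estimate this factor by \eqref{vbounds}. This gives
\[\abs{D_z^2F(x+uz)-S(x)}\leq4c\La_0J(x)\norm z^2+O(\epsilon b^2R(x))\qquad(0\leq u\leq1)\,.\]
The term $S(x)$ cancels in $A^0_\beta F-A^0_\alpha F$, and hence
\[\abs{A^0_\beta F-A^0_\alpha F}\leq4c\La_0^2J+O(\epsilon R)=J/50+O(\epsilon R)\,.\]
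Now apply Lemma \ref{dil} (b) with $\tilde F=F$, and Lemma \ref{dil} (c) with $d=d_0/4$. By \eqref{Rbound} and \eqref{lowJ},
\[\tfrac12\av J_y\leq\tfrac1{25}\av J_y+O\bigl(1+(\epsilon+\theta)/h\bigr)\,.\]
As $J$ is bounded, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
We may assume that $\int\abs{\phi''}=1$, so that $\abs\phi,\abs{\phi'}\leq1$. Choose $g$ as in \eqref{gcond} with $r=\tau=1$ and $0\leq g'\leq1$. By Lemmas \ref{conc1} and \ref{conc2} we have $\av H_y\lesssim1$ for $\norm y\leq d_0/4$. Thus, Lemma \ref{corr} and Lemma \ref{dil} (c) yield
\begin{equation}\label{comm}
\av{\abs{A_{\rho'}F_\rho-A_\rho F_{\rho'}}}_0\lesssim h\qquad(\rho,\rho'\in\calP,\ 0\leq\la\leq1)\,.
\end{equation}

We first pass from the indicator to $g\circ f$. Since $\abs{g(s)-(s-1)_+}\leq2h$, Lemma \ref{corr} (a) gives
\[DF_\alpha(x)x=fg'(f)+O(\epsilon H)=1_{\{f>1\}}+g(f)+O(hH)\,.\]
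Multiply the identity of Lemma \ref{dil} (a), with $y=0$, $F=F_\alpha$ and $\tilde F=F_\beta$, by $\phi(t)$ and integrate by parts. With $\phi_1(t):=-(2t\phi(t))'-\phi(t)$, we obtain from \eqref{comm} that
\begin{equation}\label{step1}
\int_0^1\phi(t)P(f(\eta_t)>1)\,dt=\int_0^1\phi_1(t)E[g(f(\eta_t))]\,dt+O(h)\,.
\end{equation}
This holds in particular for $\eta=\xi$ and $\eta=B$. The function $\phi_1$ has compact support in $(0,1)$, and $\norm{\phi_1}_\infty+\int\abs{\phi_1'}\lesssim1$.

It remains to compare the right hand sides of \eqref{step1} for these two processes. Let $e_i(s,t):=E[F_{\rho_i}(\xi_s+B_t)]$ for $i=0,1$. Then
\[\partial_se_0-\partial_te_1=E\bigl[(A_{\rho_1}F_{\rho_0}-A_{\rho_0}F_{\rho_1})(\xi_s+B_t)\bigr]\,.\]
Substituting $(s,t)=(\la u,(1-\la)u)$ and using \eqref{comm}, we see that
\[\int_0^\infty\!\!\int_0^\infty\phi_1(s+t)\,(\partial_se_0-\partial_te_1)\,ds\,dt=O(h)\,.\]
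On the other hand, integration by parts shows that this integral equals
\[\int_0^1\phi_1(t)\bigl(e_1(t,0)-e_0(0,t)\bigr)dt+\int_0^\infty\!\!\int_0^\infty\phi_1'(s+t)\,(e_1-e_0)\,ds\,dt\,.\]
Both $e_i$ differ from $E[g(f(\xi_s+B_t))]$ by $O(\epsilon)$. Therefore
\[\int_0^1\phi_1(t)\bigl(E[g(f(\xi_t))]-E[g(f(B_t))]\bigr)dt=O(h)\,.\]
Together with \eqref{step1} and $h=\La^{C_1}(\epsilon+\theta)$, this proves the proposition.
\end{proof}

\section{Applications}\label{apps}
In this section the norm of $\B$ is itself assumed to be an $M$-gauge. We keep the notation $m_q$ of Remark \ref{momrem} and $\gamma_q$ of \eqref{mainintro}, and write
\[\Delta(a,r):=\bigl|P(\norm{W-a}\leq r)-P(\norm{Y-a}\leq r)\bigr|\,.\]

\subsection{Geometric sums}\label{geo}
Here $W$ is given by \eqref{geosum} and $U$ is standard exponential. We first check that balls are level sets of gauges.

\begin{lemma}\label{balls}
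Let $r>0$ and $\norm a\leq r/2$. There is an $M'$-gauge $f$, with $M'$ depending only on $M$, such that $\{\norm{x-a}\leq r\}=\{f\leq r\}$. Moreover, $P(r<\norm{Y-a}\leq r+s)\leq2s/r$ for $s>0$.
\end{lemma}

\begin{proof}
The function $t\mapsto t-\norm{x-ta/r}$ increases with slope between $1/2$ and $3/2$. Let $f(x)$ be its zero. Then $f$ is positively homogeneous, $\frac23\norm x\leq f(x)\leq2\norm x$, and $f$ has the stated level set. At $t=f(x)$ the norm is evaluated at a point of length $f(x)$, so the implicit function theorem gives the bounds on the derivatives of $f$. By the lower bound on the slope, $r<\norm{x-a}\leq r+s$ implies $r<f(x)\leq r+2s$. The last claim follows because $f(Y)=\sqrt Uf(G)$ and the density of $\log\sqrt U$ is at most $2/e$.
\end{proof}

\begin{theorem}[Berry-Esseen bound for geometric sums in a smooth Banach space]\label{geotheo}
Let $X,X_1,X_2,\dotsc$ be i.i.d.\ and centered with $0<m_q<\infty$ for some $q\in(2,\infty]$, and let $r_0>0$. There is a constant $C$, depending only on $M$ and $r_0$, such that for all $p\in(0,1)$
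\[\Delta(a,r)\leq C\,p^{\gamma_q}\qquad\text{whenever }r\geq r_0m_q\text{ and }\norm a\leq r/2\,.\]
\end{theorem}

\begin{proof}
Let $N$ be mixed Poisson with mean $U/p$, so that $P(N=n)=p(1+p)^{-n-1}$ for $n\geq0$. Then $P(N_p=n)\leq(1+p)^2P(N=n)$, and the total variation distance between $N$ and $N_p$ is at most $1-(1+p)^{-2}\leq2p$. Now apply Theorem \ref{main} and Remark \ref{momrem} with $\mu=1/p$, $\omega(t)=e^{-t}$ and the gauge from Lemma \ref{balls}, noting that $\sigma\leq m_q$.
\end{proof}

The exponent $\gamma_q$ comes from a resonance. In high dimension the squared norm grows steadily with the index, and this growth normally smooths its distribution. The drift that centers a rare large jump can cancel the growth exactly.

\begin{theorem}[Optimality of the exponents]\label{lower}
Let $q\in(2,\infty]$. For every sufficiently small $p$ there are a centered random vector $X$ in $\ell^2$ with $1\leq m_q\leq3$, a point $a$ with $\norm a=1/2$ and a radius $r\in[1,2]$ such that
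\[\Delta(a,r)\geq10^{-4}\,p^{\gamma_q}\,.\]
\end{theorem}

\begin{proof}
Put $\delta:=p^{\gamma_q}$, $\pi:=p/\delta$ and $\eta:=10^{-4}$. Both $\delta$ and $\pi$ tend to zero with $p$. Let $e_0,e_1,\dotsc$ be orthonormal, let $Z$ be uniform on $\{\pm e_1,\dotsc,\pm e_d\}$ and let $I$ be an independent Bernoulli variable with mean $\pi$. Define
\[X:=Z+\frac{\delta}{\sqrt p}(I-\pi)e_0\,,\qquad a:=-\frac{e_0}{2}\,.\]
The definition of $\gamma_q$ gives $\delta p^{-1/2}\pi^{1/q}=1$, whence $1\leq m_q\leq3$. Choose $d$ so large that $Z_1,\dotsc,Z_{N_p}$ are pairwise orthogonal outside an event of probability $\eta\delta$. Off this event, with $J:=I_1+\dotsb+I_{N_p}$,
\begin{equation}\label{reson}
\norm{W-a}^2=pN_p+\Bigl(\delta(J-\pi N_p)+\frac12\Bigr)^2=\frac14+\delta J+\delta^2(J-\pi N_p)^2\,.
\end{equation}

Let $j:=\lceil1/\delta\rceil$. For small $p$ there are at least $\sqrt{\eta/\delta}/\pi$ integers $n$ with $\abs{\pi n-j}\leq\sqrt{\eta/\delta}$. Uniformly in these $n$ we have $pn\to1$, so that $P(N_p=n)\geq p/4$. Given $N_p=n$, the variable $J$ is binomial with variance $(1+o(1))/\delta$, and $j$ lies within one standard deviation of its mean. The local limit theorem for the binomial law gives $P(J=j\,|\,N_p=n)\geq\sqrt\delta/5$. Hence
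\[P\bigl(J=j,\ \delta^2(J-\pi N_p)^2\leq\eta\delta\bigr)\geq\sqrt\eta\,\delta/20=5\eta\delta\,.\]
Define $r_\pm\in[1,2]$ by $r_\pm^2=\frac14+\delta j\pm\eta\delta$. By \eqref{reson} we have $P(r_-<\norm{W-a}\leq r_+)\geq4\eta\delta$. Since $r_+-r_-\leq\eta\delta$, Lemma \ref{balls} bounds the same probability for $Y$ by $2\eta\delta$. Thus $\Delta(a,r_-)+\Delta(a,r_+)\geq2\eta\delta$.
\end{proof}

\begin{remark}\label{georem}
\begin{enumerate}[(i)]
\item For $q<\infty$ the lower bound on $r$ in Theorem \ref{geotheo} is needed, even for $a=0$ in the Euclidean plane. Let $p\leq1/2$ and $X=(\zeta,p^{-1/q}Z)$, where $\zeta$ is standard normal and, independently, $Z=\pm1$ with probability $p/2$ each and $Z=0$ otherwise. Then $m_q$ stays bounded. Put $\delta:=p^{1/2-1/q}$ and let $0<\eta<1$. The event that $N_p\leq1/p$ and $Z_1=\dotsb=Z_{N_p}=0$ has probability bounded away from zero, so $P(\norm W\leq\eta\delta)\geq c'\eta\delta$ with an absolute $c'>0$. The coordinates of $G$ have variances $1$ and $\delta^2$, whence
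\[P(\norm Y\leq\eta\delta)\leq E\Bigl[\frac{\eta\delta}{\sqrt U}\min\Bigl(1,\frac{\eta}{\sqrt U}\Bigr)\Bigr]\leq\Gamma(1/4)\,\eta^{3/2}\delta\,.\]
For a small fixed $\eta$, the error $\Delta(0,\eta\delta)$ is thus at least of order $p^{1/2-1/q}$, and $1/2-1/q<\gamma_q$.
\item We do not know whether the lower bound on $r$ can be dropped for bounded summands in Hilbert space, with a constant depending on $m_\infty/\sigma$. Nor have we determined the best exponent for $q<\infty$ when only the center $a=0$ is allowed.
\end{enumerate}
\end{remark}

\subsection{The negative binomial case}\label{negbin}
Let $U$ have the gamma distribution with shape $k>0$ and mean one. The index $N$ of Section \ref{setup} is then negative binomial with shape $k$ and mean $\mu$, and $Y$ has a symmetric variance-gamma law.

\begin{theorem}\label{nbtheo}
For this index, with $W=\mu^{-1/2}\sum_{j\leq N}X_j$ and summands as in Theorem \ref{geotheo}, we have $\Delta(a,r)\leq C\mu^{-\gamma_q}$ whenever $r\geq r_0m_q$ and $\norm a\leq r/2$. The constant depends only on $M$, $r_0$ and $k$.
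\end{theorem}

\begin{proof}
For $j\leq2$, the function $t^j\abs{\omega^{(j)}(t)}$ is bounded by a multiple of $t^{k-1}(1+t)^2e^{-kt}$. Hence $I(\omega)<\infty$, and the claim follows from Theorem \ref{main}, Remark \ref{momrem} and the first part of Lemma \ref{balls}.
\end{proof}

\subsection{The Poisson and the deterministic case}\label{poisson}
If the index is concentrated around its mean, the limit is $Y=G$ and there is no analogue of Theorem \ref{geotheo}. The following elementary example shows this.

\begin{prop}\label{poprop}
Let $X$ be uniform on $\{\pm e_1,\dotsc,\pm e_d\}$ in Euclidean $\R^d$, so that $\norm X=1$. Let $n\geq1$ be an integer, $W=n^{-1/2}\sum_{j\leq N}X_j$ and $Y=G$.
\begin{enumerate}[{\normalfont(a)}]
\item If $N=n$, then $\Delta(0,1)\to1/2$ as $d\to\infty$.
\item If $N$ is Poisson with mean $n$ and $r^2=1+1/(2n)$, then $\Delta(0,r)\to P(N>n)$ as $d\to\infty$. This limit tends to $1/2$ as $n\to\infty$.
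\end{enumerate}
\end{prop}

\begin{proof}
With probability tending to one as $d\to\infty$, the summands are pairwise orthogonal, and then $\norm W^2=N/n$. On the other hand, $d\norm G^2$ is chi-square with $d$ degrees of freedom. So $P(\norm G\leq1)\to1/2$, and $P(\norm G\leq r)\to1$ for each $r>1$.
\end{proof}

By (a) and scaling, for these summands the Kolmogorov distance between the norm of a geometric sum and that of its Gaussian counterpart, conditionally on any value of the index, is at least $1/2-o(1)$ as $d\to\infty$. Theorem \ref{geotheo} therefore cannot be obtained by averaging conditional Berry-Esseen bounds.

\begin{thebibliography}{BGPR00}
\bibitem[BGPR00]{BGPR} V.~Bentkus, F.~G\"otze, V.~Paulauskas and A.~Ra\v ckauskas. The accuracy of Gaussian approximation in Banach spaces. In \textit{Limit Theorems of Probability Theory}. Springer, 2000.
\bibitem[CGS11]{CGS} L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao. \textit{Normal Approximation by Stein's Method}. Springer, 2011.
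\bibitem[DGS25]{DGS} F.~Daly, R.~E. Gaunt and H.~L. Sutcliffe. Stein's method for asymmetric Laplace approximation. arXiv:2508.07245.
\bibitem[D\"ob12]{Doe} C.~D\"obler. On rates of convergence and Berry-Esseen bounds for random sums of centered random variables with finite third moments. arXiv:1212.5401.
\bibitem[Gau19]{Gaunt} R.~E. Gaunt. New error bounds for Laplace approximation via Stein's method. arXiv:1911.03574.
\bibitem[GK96]{GneKo} B.~V. Gnedenko and V.~Yu. Korolev. \textit{Random Summation: Limit Theorems and Applications}. CRC Press, 1996.
\bibitem[GR97]{GolRei} L.~Goldstein and G.~Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \textit{Ann. Appl. Probab.} 7:935--952, 1997.
\bibitem[G\"ot86]{Goe} F.~G\"otze. On the rate of convergence in the central limit theorem in Banach spaces. \textit{Ann. Probab.} 14:922--942, 1986.
\bibitem[KD15]{KoDo} V.~Yu. Korolev and A.~V. Dorofeeva. Bounds of the accuracy of the normal approximation to the distributions of random sums under relaxed moment conditions. arXiv:1507.00979.
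\bibitem[NSSU26]{NSSU} A.~Naumov, S.~Samsonov, V.~Spokoiny and V.~Ulyanov. Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.
\bibitem[PSV77]{PSV} G.~C. Papanicolaou, D.~W. Stroock and S.~R.~S. Varadhan. Martingale approach to some limit theorems. In \textit{Papers from the Duke Turbulence Conference}. Duke University, 1977.
\bibitem[Pau76]{Pau} V.~Paulauskas. On the rate of convergence in the central limit theorem in certain Banach spaces. \textit{Theory Probab. Appl.} 21, 1976.
\bibitem[PR12]{PiRen} J.~Pike and H.~Ren. Stein's method and the Laplace distribution. arXiv:1210.5775.
\bibitem[Sen98]{Sen} V.~V. Senatov. \textit{Normal Approximation: New Results, Methods and Problems}. VSP, 1998.
\bibitem[Tod11]{Toda} A.~A. Toda. Weak limit of the geometric sum of independent but not identically distributed random variables. arXiv:1111.1786.
\end{thebibliography}

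\end{document}
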